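\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\providecommand{\bo}{\mathbf}
\providecommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Cellwise robust precision matrix estimation: a polynomial gap for statistical query estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plugging pairwise robust correlations into the graphical lasso gives a fast precision matrix estimator with a cellwise breakdown point of 50\%. We study how accurate a fast estimator can be made. The data are normal with mean zero and a well-conditioned $p\times p$ precision matrix, and an adversary replaces a fraction $\epsilon$ of each column. Without computational restrictions, a Kullback-Leibler loss of order $p\epsilon^2\log^2(1/\epsilon)$ is attainable. We prove that statistical query estimators of polynomial complexity miss this rate by a power of $\epsilon$. With $p^a$ adaptively chosen averages of accuracy $p^{-a}$, the worst-case loss is at least $p\epsilon^{2-c/a^2}$, where $c>0$ is an absolute constant. This holds if $\epsilon$ is small enough in terms of $a$, and if $p$ and the permitted number of nonzeros per row exceed suitable powers of $1/\epsilon$. Conversely, the exponent can be brought arbitrarily close to $2$ by increasing $a$. Under rowwise contamination, polynomial-time estimators are known to lose only logarithmic factors. The proof rests on an example in which cellwise contamination turns all margins up to a prescribed dimension into exactly standard normal ones.
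\end{abstract}

\section{Introduction}

The precision matrix $\bs\Theta=\bs\Sigma^{-1}$ of a normal distribution describes the conditional dependencies between the $p$ variables. In high dimensions it is commonly estimated by the graphical lasso, which takes a covariance estimate as its input. If outliers occur in single cells of the data matrix \citep{Alqallaf}, nearly every row may contain one, and this input has to be chosen with care.

\citet{OC} build it from robust scales and pairwise rank correlations \citep[see also][]{Tarr}. They allow a fraction $\epsilon$ of each column to be replaced by arbitrary values, and prove that the resulting estimator has a breakdown point of 50\%. The estimator is also fast. Its accuracy is assessed by simulation, using the loss
\begin{align*}
KL(\hat{\bs\Theta},\bs\Theta)=\tr(\bs\Theta^{-1}\hat{\bs\Theta})-\log\det(\bs\Theta^{-1}\hat{\bs\Theta})-p .
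\end{align*}
One may hope to gain accuracy by inspecting more than two variables at a time, or by iterating between estimation and outlier detection. We ask how far this can go if the estimator is to remain fast.

For rowwise contamination of normal data, speed costs little. The optimal loss is of order $\epsilon^2$, and \citet{DKKLMS} attain it up to logarithmic factors in polynomial time. \citet{DKS} give evidence that such logarithmic factors are unavoidable. They use the statistical query model of \citet{Kearns}, in which an estimator sees the data through averages of functions of its choice. Gaps between efficient and unrestricted estimators have also been studied for means under moment assumptions \citep{HopkinsLi}, and for normal data with rows missing not at random \citep{Verchand}.

For cellwise contamination, see \citet{Hubert} for a review. \citet{LohTan} prove elementwise error bounds of order $\epsilon+\sqrt{\log p/n}$ for pairwise plug-in estimators, under independent contamination and conditions on $\bs\Theta$. \citet{Lounici} give minimax lower bounds for covariance estimation. Adversaries with a budget per column are studied by \citet{Liu} for the mean and by \citet{DDKLP} for regression. In the latter problem, efficient estimators are optimal in essentially all regimes. These lower bounds are information-theoretic. We know of no earlier computational lower bound for covariance or precision matrices that is specific to cellwise contamination.

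In this paper, we show that the rowwise picture does not carry over. Let the eigenvalues of $\bs\Theta$ lie in $[1,2]$. An unrestricted estimator reaches a loss of order $p\epsilon^2\log^2(1/\epsilon)$ from $p/\epsilon^2$ observations. In contrast, every estimator that uses $p^a$ averages of accuracy $p^{-a}$ has a worst-case loss of at least
\begin{align*}
p\,\epsilon^{2-1/(5t^2)},\qquad t=6a+5 .
\end{align*}
Here $\epsilon$ is small in terms of $a$, $p\geq\epsilon^{-17t}$, and $\bs\Theta$ may have $\epsilon^{-4t}$ nonzeros per row. As in the breakdown analysis of \citet{OC}, the contamination may depend on the clean values and need not be independent between cells. The bound is a theorem about statistical queries. For general polynomial-time algorithms it is evidence only.

Section~\ref{sec:model} describes the setting. Section~\ref{sec:example} constructs the contaminated distribution on which the result rests. The lower bound is derived in Section~\ref{sec:lower}, and Section~\ref{sec:upper} gives two upper bounds for comparison. Section~\ref{sec:conclusion} discusses what remains open.

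\section{Sparse precision matrix estimation for contaminated data}
\label{sec:model}

Let $\mathcal S(p,s)$ be the set of symmetric matrices with $\bo I_p\preceq\bs\Theta\preceq2\bo I_p$ and at most $s$ nonzero elements per row. A distribution $P$ is an \emph{$\epsilon$-contamination} of $\N(\bo 0,\bs\Sigma)$ if there are jointly distributed vectors $\bo x\sim P$ and $\bo y\sim\N(\bo 0,\bs\Sigma)$ with
\begin{align*}
\Prob[x_j\neq y_j]\leq\epsilon\qquad\text{for every } j .
\end{align*}
By Chernoff's bound, $n$ independent draws from $P$ contain at most $2\epsilon n$ replaced cells in each column, with probability at least $1-pe^{-\epsilon n/3}$.

A \emph{statistical query estimator of order $a$} chooses at most $p^a$ measurable functions $f:\R^p\to[-1,1]$, one after the other. For each it receives a number within $p^{-a}$ of $\E f(\bo x)$. This is roughly the accuracy of an average of $p^{2a}$ observations. Each function may involve all variables and may depend on the earlier answers. The estimator knows $s$ and $\epsilon$, may be randomized, and returns a positive definite matrix $\hat{\bs\Theta}$. Its risk is the supremum of $\E\,KL(\hat{\bs\Theta},\bs\Theta)$ over all $\bs\Theta\in\mathcal S(p,s)$, all $\epsilon$-contaminations of $\N(\bo 0,\bs\Theta^{-1})$ and all admissible ways of answering. We write $\mathcal R_a(p,s,\epsilon)$ for the infimum of the risk over estimators of order $a$.

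The following lemma collects the standard facts that we need.

\begin{lemma}
\label{lem:facts}
\begin{enumerate}[label=(\alph*)]
\item Let $\frac12\bo I\preceq\bs\Sigma\preceq\bo I$. For every $\hat{\bs\Theta}\succ0$,
\begin{align}
\label{eq:KLlow}
KL(\hat{\bs\Theta},\bo I)+KL(\hat{\bs\Theta},\bs\Sigma^{-1})\geq\tfrac14\|\bo I-\bs\Sigma\|_F^2 .
\end{align}
If $\hat{\bs\Sigma}$ is the Frobenius projection of a matrix $\bo S$ onto the symmetric matrices with eigenvalues in $[\frac12,1]$, then
\begin{align}
\label{eq:KLup}
KL(\hat{\bs\Sigma}^{-1},\bs\Sigma^{-1})\leq4\|\bo S-\bs\Sigma\|_F^2 .
\end{align}
\item A bounded function of independent variables has an orthogonal decomposition $f=\sum_Sf_S$. The component $f_S$ depends only on the variables in $S$, integrates to zero in each of them, is linear in $f$, and satisfies $|f_S|\leq2^{|S|}\sup|f|$.
\item Let $\bo v_j\in\R^r$ be independent, with $\|\bo v_j\|^2\leq L$ and $\sum_j\E\bo v_j\bo v_j^\top\preceq\frac14\bo I$. Then $\Prob[\lambda_{\max}(\sum_j\bo v_j\bo v_j^\top)\geq1]\leq r(e/4)^{1/L}$.
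\item The spectral norm of a $k\times p$ matrix of independent standard normals exceeds $\sqrt k+\sqrt p+u$ with probability at most $e^{-u^2/2}$, for $u\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left side of \eqref{eq:KLlow} is minimal at $\hat{\bs\Theta}=2(\bo I+\bs\Sigma)^{-1}$. There it equals $-\sum\log\{1-(1-\mu)^2/(1+\mu)^2\}\geq\frac14\sum(1-\mu)^2$, with sums over the eigenvalues $\mu$ of $\bs\Sigma$. For \eqref{eq:KLup}, the eigenvalues $\mu$ of $\bs\Sigma\hat{\bs\Sigma}^{-1}$ are at least $\frac12$, so $\mu-1-\log\mu\leq(\mu-1)^2$. Moreover $\sum(\mu-1)^2\leq4\|\hat{\bs\Sigma}-\bs\Sigma\|_F^2\leq4\|\bo S-\bs\Sigma\|_F^2$. For (b), (c) and (d), see \citet{Hoeffding}, \citet{Tropp} and \citet{Davidson}, respectively.
\end{proof}

\section{Cellwise contamination with clean margins}
\label{sec:example}

Suppose that a normal distribution with $\bs\Sigma\preceq\bo I$ has $\N(\bo 0,\bo I)$ as an $\epsilon$-contamination. Then $\|\bo I-\bs\Sigma\|_F^2$ is at most of order $\epsilon^2\log^2(1/\epsilon)$ per variable, by Lemma~\ref{lem:res} below. We show that a polynomially larger difference can be hidden from all margins of a fixed dimension.

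\begin{theorem}
\label{thm:example}
For every integer $t\geq2$ there is an $\epsilon_t>0$ such that the following holds for $0<\epsilon\leq\epsilon_t$. There are a dimension $b\leq\epsilon^{-4t}$, a matrix $\frac12\bo I_b\preceq\bs\Sigma\preceq\bo I_b$ and an $\epsilon$-contamination $P$ of $\N(\bo 0,\bs\Sigma)$ such that
\begin{enumerate}[label=(\roman*)]
\item under $P$, any $t$ coordinates are independent and standard normal;
\item $\|\bo I_b-\bs\Sigma\|_F^2\geq64\,b\,\epsilon^{2-1/(5t^2)}$;
\item for every $l\geq1$, each $l$-variate margin of $P$ has a density of at most $4^l$ times the standard normal density.
\end{enumerate}
\end{theorem}

The proof starts from a factor model $\N(\bo 0,\bo I+\bo V\bo V^\top)$, in which each variable has loadings $\pm\beta$ on about $q$ factors. Producing this model from $\N(\bo 0,\bo I)$ means shifting each variable by about $\beta\sqrt q$, which changes a fraction of the cells of the same order. We give the factors only limited independence, so that occasionally all the factors of one variable are biased together. The shift can then be concentrated on these rare events. This reduces its mean absolute value to about $\beta$ and leaves the $t$-variate margins unchanged.

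Polynomials over finite fields are a classical source of limited independence \citep{Joffe}. Our use of their restrictions to lines was suggested by the short code of \citet{Barak}.

Throughout this section, $t$ is fixed, $M$ is an integer that is large in terms of $t$, and constants in $O(\cdot)$ depend only on $t$. We set
\begin{align*}
q=2^M,\qquad\beta=q^{-4t^2},\qquad R=\beta^{-2}/8,\qquad d=9t^3 .
\end{align*}
Let $\F$ be the field with $q$ elements. A bar denotes the trace map $\F\to\F_2$, applied coordinatewise to vectors. This map is $\F_2$-linear and onto.

\subsection{The loadings}

Let $\mathcal E\subset\F^2$ contain one nonzero vector from each of the $q+1$ one-dimensional subspaces. For $e\in\mathcal E$, fix a nonzero $\kappa_e\in\F^2$ with $\kappa_e^\top e=0$. The factors are indexed by the $r=(q+1)q^d$ \emph{points} $c=(e,h)\in\mathcal E\times\F^d$. The variables are indexed by \emph{lines}. A line $j$ is a set $\{(e,L_je):e\in\mathcal E\}$ with $L_j\in\F^{d\times2}$. Each point lies on $q^d$ lines.

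Two distinct lines $j,l$ are disjoint if $L_j-L_l$ has rank two. Otherwise they meet in exactly one point $(e,h)$, and $L_j-L_l=u_{jl}\kappa_e^\top$ for a nonzero $u_{jl}\in\F^d$. Consider a tree whose vertices are at most $t$ distinct lines, and in which adjacent lines meet. We call it \emph{bad} if the vectors $u_{jl}$ of its edges are linearly dependent.

\begin{lemma}
\label{lem:lines}
There is a family $\J$ of $b$ lines, with $Rq^d/2\leq b\leq2Rq^d$, that contains no bad tree and covers no point more than $2R$ times.
\end{lemma}

\begin{proof}
We use the deletion method. Select each of the $q^{2d}$ lines independently with probability $Rq^{-d}$, and condition on a given line being selected. A tree on $k$ lines that contains it is determined by its shape and by a pair $(e,u)$ for each edge. At most $kq^{d(k-2)+k}$ choices of the $k-1$ vectors $u$ are dependent. Hence the line belongs to a selected bad tree with probability at most
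\begin{align*}
\sum_{k=2}^tk^k(q+1)^{k-1}\,kq^{d(k-2)+k}\,(Rq^{-d})^{k-1}=O(q^{2t}R^tq^{-d})=o(1).
\end{align*}
By Chebyshev's inequality, it contains a point covered more than $2R$ times with probability at most $(q+1)/R=o(1)$. Delete all selected lines of these two kinds. The expected number of remaining lines is at least $Rq^d/2$, so some outcome leaves that many. The upper bound on $b$ holds because every line contains one of the $q^d$ points with a given $e$.
\end{proof}

Fix an irreducible quadratic form $N$ in two variables, so that $N(e)\neq0$ on $\mathcal E$. Let $\W$ be the $\F$-vector space of functions
\begin{align*}
(e,h)\mapsto Q(e,h)/N(e)^t,\qquad Q\text{ a homogeneous polynomial of degree }2t .
\end{align*}
It contains the constants. Its restriction to any line is the space $\W_0$ of functions $Q(e)/N(e)^t$. This space has $q^{2t+1}$ elements. By interpolation, the values of a uniform element of $\W_0$ at any $2t+1$ points are independent and uniform.

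For $J\subset\J$ and $j\in J$, let $S_j(J)$ be the set of points of $j$ that lie on another line of $J$.

\begin{lemma}
\label{lem:free}
Let $J\subset\J$ with $1\leq|J|\leq t$.
\begin{enumerate}[label=(\alph*)]
\item Some $j\in J$ has $|S_j(J)|\leq1$.
\item Let $j\in J$ and let $f$ be uniform on $\W$. Given the values of $f$ on the other lines of $J$, its restriction to $j$ is uniform among the elements of $\W_0$ with the given values on $S_j(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise the incidence graph of the lines and their shared points has minimum degree at least two. It then contains a cycle $j_1,c_1,\ldots,j_k,c_k$ with $3\leq k\leq t$. Writing $c_i=(e_i,h_i)$, we get $L_{j_1}-L_{j_k}=\sum_{i<k}u_i\kappa_{e_i}^\top$. The $u_i$ are independent, since the path $j_1,\ldots,j_k$ is not bad. Also $e_1\neq e_2$, since $c_1$ and $c_2$ are distinct points of $j_2$. So this matrix has rank two, although $j_1$ and $j_k$ meet. This is a contradiction.

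(b) Put $S=S_j(J)$. It suffices to show that every element of $\W_0$ that vanishes on $S$ extends to an element of $\W$ that vanishes on the other lines of $J$. Its numerator is divisible by the linear forms $\kappa_{e'}^\top e$ with $(e',h')\in S$. By linearity we may assume that the quotient is a monomial, hence a product of $2t-|S|\geq t$ linear forms in $e$. We extend the factors one by one.

For $(e',h')\in S$, the lines $l\in J\setminus\{j\}$ through this point have independent vectors $u_{lj}$, since the star with center $j$ is not bad. Choose $w\in\F^d$ with $w^\top u_{lj}=1$ for all of them. The form $\kappa_{e'}^\top e-w^\top(h-L_je)$ equals $\kappa_{e'}^\top e$ on $j$ and vanishes on all these lines.

If $l\in J$ is disjoint from $j$, then $L_j-L_l$ has rank two. Every linear form in $e$ is then the restriction to $j$ of some $w^\top(h-L_le)$, which vanishes on $l$. We use one factor of the monomial for each such $l$, and leave the remaining factors as they are. The product is the numerator of the required extension.
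\end{proof}

Choose $f_j\in\W_0$ for each $j\in\J$, and put $\sigma_{jc}=(-1)^{\bar f_j(c)}$. Define the $b\times r$ matrix $\bo V$ by $V_{jc}=\beta\sigma_{jc}$ for $c\in j$ and $V_{jc}=0$ otherwise, and let $\bo A=\bo V\bo V^\top$.

\begin{lemma}
\label{lem:A}
The $f_j$ can be chosen such that $\bo A\preceq\bo I_b$ and $\|\bo A\|_F^2\geq bq\beta^2/16$.
\end{lemma}

\begin{proof}
Take the $f_j$ independent and uniform. The signs along a line are then pairwise independent with mean zero, so $\E\bo V^\top\bo V\preceq2R\beta^2\bo I=\frac14\bo I$. Each row of $\bo V$ has squared norm $(q+1)\beta^2$. By Lemma~\ref{lem:facts}(c), $\bo A\preceq\bo I_b$ with positive probability. Since $\bo A$ has rank at most $r$,
\begin{align*}
\|\bo A\|_F^2\geq\frac{(\tr\bo A)^2}{r}=\frac{b^2(q+1)\beta^4}{q^d}\geq\frac{bqR\beta^4}{2}=\frac{bq\beta^2}{16}.
\end{align*}
\end{proof}

From now on, $\J$ and the $f_j$ are fixed.

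\subsection{The factors}

Each point $c$ receives a random label
\begin{align*}
\omega_c=(\alpha_1,\ldots,\alpha_t,\zeta_0,\ldots,\zeta_t)\in\Omega=\F^t\times(\F^M)^{t+1}.
\end{align*}
As functions of $c$, the $t+(t+1)M$ coordinates of the label are independent uniform elements of $\W$. Define
\begin{align*}
v(\omega)=\bar\zeta_0+\sum_{i=1}^t\bar\alpha_i\bar\zeta_i\in\F_2^M,\qquad v_c=v(\omega_c).
\end{align*}
Let $\phi$ be the standard normal density, and let $\phi_M$ be this density conditioned on $[-M,M]$. Cut $[-M,M]$ into $q$ intervals of equal mass. Number them from left to right by the elements of $\F_2^M$, read as binary numbers. Given the labels, draw the factors $g_c$ independently, each from $\phi_M$ conditioned on the interval with number $v_c$.

Any $2t+1$ factors on one line are then independent with density $\phi_M$. We write $\E$ for expectations in this model, and $\E^*$ for expectations when all the $g_c$ are independent with density $\phi_M$.

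Let $\Gamma$ be the group of invertible $\F$-affine maps of $\Omega$ that preserve $v$. It contains the following maps, where $1\leq i\leq t$ and the coordinates not shown are unchanged:
\begin{align*}
(\alpha_i,\zeta_0)&\mapsto(\alpha_i+\delta,\ \zeta_0+\bar\delta\zeta_i),&&\delta\in\F,\\
(\zeta_i,\zeta_0)&\mapsto(\zeta_i+\delta,\ \zeta_0+\alpha_i\bar\delta),&&\delta\in\F^M,\\
\zeta_0&\mapsto\zeta_0+\delta,&&\delta\in\F^M,\ \bar\delta=0 .
\end{align*}
The first two kinds can set all coordinates except $\zeta_0$ to zero. Together with the third kind, this shows that $\Gamma$ is transitive on each level set of $v$.

Applying one element of $\Gamma$ to all labels, and keeping the factors, preserves the joint distribution. This holds because $\W$ is an $\F$-vector space that contains the constants. We call a function \emph{invariant} if it is unchanged by these operations. The next lemma shows that invariant functions of up to $t$ lines interact only through the shared factors.

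\begin{lemma}
\label{lem:peel}
Let $J\subset\J$ with $|J|\leq t$. For $j\in J$, let $K_j$ be a bounded invariant function of the labels and factors on $j$, and put $k_j(g)=\E[K_j\mid g_{S_j(J)}]$. Then
\begin{align*}
\E\prod_{j\in J}K_j=\E^*\prod_{j\in J}k_j(g).
\end{align*}
\end{lemma}

\begin{proof}
We use induction on $|J|$, and take $j$ from Lemma~\ref{lem:free}(a). If $S_j(J)$ is empty, then $K_j$ is independent of the other functions by Lemma~\ref{lem:free}(b), and the claim follows.

Suppose that $S_j(J)=\{c\}$. By Lemma~\ref{lem:free}(b), we may replace $K_j$ by $\E[K_j\mid\omega_c,g_c]$. This function is invariant. Since $g_c$ determines $v_c$ and $\Gamma$ is transitive on the level sets of $v$, it depends on $g_c$ only. It therefore equals $k_j(g_c)$.

Choose another line $l\in J$ through $c$. Apply the induction hypothesis to $J\setminus\{j\}$, with $K_l$ replaced by $K_lk_j(g_c)$. If $c$ is still shared, the new conditional expectation for $l$ is $k_lk_j$. If not, it is $k_lk_j$ integrated over $g_c$ with respect to $\phi_M$, because the factors in $S_l(J)$ are independent. In that case no other term involves $g_c$. Both cases give the claim.
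\end{proof}

We now find a substitute for $\sum_{c\in j}\sigma_{jc}g_c$ whose mean absolute value is $O(M^2)$ instead of order $\sqrt q$.

\begin{lemma}
\label{lem:cheap}
For each $j\in\J$ there is an invariant function $\Xi_j$ of the labels and factors on $j$ such that $\E|\Xi_j|=O(M^2)$, $\sup|\beta\Xi_j|=O(M^2/q)$, and
\begin{align}
\label{eq:cheap}
\E[\Xi_j\mid g_S]=\sum_{c\in S}\sigma_{jc}g_c\qquad\text{for all }S\subset j\text{ with }|S|\leq t .
\end{align}
\end{lemma}

\begin{proof}
Let $\psi(v)$ be the mean of $\phi_M$ conditioned on interval $v$. It has average zero, so $\psi=\sum_{\lambda\neq0}\hat\psi_\lambda\chi_\lambda$ with $\chi_\lambda(v)=(-1)^{\lambda^\top v}$. Since $\psi$ is increasing, it is a constant plus a combination of indicators of sets $\{v\geq v'\}$, with total weight at most $2M$. Each such set is a disjoint union of at most $M$ dyadic blocks. A dyadic block is an affine subspace of $\F_2^M$, so the absolute Fourier coefficients of its indicator sum to one. In addition, the lengths of the $q$ intervals sum to $2M$. These two observations give
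\begin{align}
\label{eq:psi}
\sum_{\lambda\neq0}|\hat\psi_\lambda|\leq2M^2,\qquad\E(g_c-\psi(v_c))^2\leq4M^2/q .
\end{align}

For $\lambda\neq0$ and $0\leq k\leq t$, let $E_{\lambda k}$ be the event that, at all points of $j$,
\begin{align*}
\lambda^\top\bar\zeta_0=\bar f_j\qquad\text{and}\qquad\lambda^\top\bar\zeta_i=0\quad\text{for }k<i\leq t .
\end{align*}
Along $j$, the $\bar\alpha_i$ and the coordinates of the $\bar\zeta_i$ are independent uniform elements of the binary linear code $\{\bar f:f\in\W_0\}$. This remains true after a change of basis of $\F_2^M$ that makes $\lambda^\top v$ the first coordinate. The event prescribes at most $t+1$ of these elements. Hence
\begin{align}
\label{eq:prob}
\Prob[E_{\lambda k}]\geq q^{-(2t+1)(t+1)}\geq\beta q .
\end{align}

On this event, $\lambda^\top v_c=\bar f_j(c)+\sum_{i=1}^k\bar\alpha_i\,\lambda^\top\bar\zeta_i$, so that $\chi_\lambda(v_c)$ has conditional mean $2^{-k}\sigma_{jc}$. The other coordinates of $v_c$ remain uniform and independent of the first one, because of $\bar\zeta_0$. The $v_c$ with $c\in S$ also remain independent. By Bayes' rule,
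\begin{align*}
\frac{\Prob[E_{\lambda k}\mid v_S]}{\Prob[E_{\lambda k}]}=\prod_{c\in S}\bigl(1+2^{-k}\sigma_{jc}\chi_\lambda(v_c)\bigr).
\end{align*}
Let $\nu_0,\ldots,\nu_t$ solve the Vandermonde system $\sum_k\nu_k2^{-kl}=1_{\{l=1\}}$ for $0\leq l\leq t$. These numbers depend only on $t$, and they extract the linear term of the product. Thus
\begin{align*}
H=\sum_{\lambda\neq0}\hat\psi_\lambda\sum_{k=0}^t\nu_k\frac{1_{E_{\lambda k}}}{\Prob[E_{\lambda k}]}
\qquad\text{satisfies}\qquad
\E[H\mid v_S]=\sum_{c\in S}\sigma_{jc}\psi(v_c).
\end{align*}
By \eqref{eq:psi} and \eqref{eq:prob}, $\E|H|=O(M^2)$ and $\sup|\beta H|=O(M^2/q)$.

Let $H_j$ be the average of $H$ over $\Gamma$. It is invariant. Since $\Gamma$ preserves the distribution of the labels and all the $v_c$, it has the same conditional expectations and obeys the same bounds. Put
\begin{align*}
\Xi_j=H_j+\sum_{c\in j}\sigma_{jc}\bigl(g_c-\psi(v_c)\bigr).
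\end{align*}
The terms of the sum are centered, $(2t+1)$-wise independent and bounded by $2M$. By \eqref{eq:psi}, the sum has variance $O(M^2)$. Both bounds on $\Xi_j$ follow. Finally, \eqref{eq:cheap} holds because $\E[H_j\mid g_S]=\E[H_j\mid v_S]$.
\end{proof}

\subsection{The contaminated distribution}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We first imitate a truncated version of the factor model. Put $G_j=\beta\sum_{c\in j}\sigma_{jc}g_c$, so that $|G_j|\leq(q+1)\beta M$. Let $\phi_M(w\mid G)$ be the density of $\N(G,1)$ conditioned on $[-M,M]$. It is proportional to $\phi_M(w)e^{Gw}$. Since $\phi_M$ is symmetric, a Taylor expansion gives
\begin{align*}
\phi_M(w\mid G_j)=\phi_M(w)\{1+wG_j+\varrho_j(w,g)\},\qquad|\varrho_j|=O(q^2\beta^2M^4),
\end{align*}
for $|w|\leq M$, with $\int\phi_M\varrho_j\,dw=0$. Let $P^*$ be the distribution on $\R^b$ with density $\E^*\prod_j\phi_M(w_j\mid G_j)$.

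Decompose $\varrho_j(w,\cdot)$ under $\E^*$ as in Lemma~\ref{lem:facts}(b). Let $\tilde\varrho_j$ be the sum of the components that involve at most $t$ factors. Then $|\tilde\varrho_j|=O(q^{t+2}\beta^2M^4)\leq\beta$ and $\int\phi_M\tilde\varrho_j\,dw=0$. Define
\begin{align*}
K_j(w)=\phi_M(w)\{1+\beta w\,\Xi_j+\tilde\varrho_j(w,g)\}.
\end{align*}
By Lemma~\ref{lem:cheap}, the expression in braces is $1+o(1)$ uniformly. So $K_j$ is a random probability density, and
\begin{align}
\label{eq:cost}
K_j\leq2\phi,\qquad\E\int|K_j-\phi|\,dw=O(\beta M^2).
\end{align}

Let $S\subset j$ with $|S|\leq t$. Since any $2t$ factors on $j$ are independent, $\E[\tilde\varrho_j\mid g_S]$ is the sum of the components indexed by subsets of $S$. This sum equals $\E^*[\varrho_j\mid g_S]$. Together with \eqref{eq:cheap}, we obtain
\begin{align*}
\E[K_j(w)\mid g_S]=\E^*[\phi_M(w\mid G_j)\mid g_S].
\end{align*}
For $|J|\leq t$, Lemma~\ref{lem:peel} now gives
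\begin{align*}
\E\prod_{j\in J}K_j(w_j)=\E^*\prod_{j\in J}\E^*[\phi_M(w_j\mid G_j)\mid g_{S_j(J)}]=\E^*\prod_{j\in J}\phi_M(w_j\mid G_j).
\end{align*}
Hence the distribution $P^\circ$ with density $\E\prod_{j\in\J}K_j(w_j)$ has the same $t$-variate margins as $P^*$.

Given the labels and factors, couple $K_j$ maximally with $\phi$, independently for different $j$. The second vector of this coupling has distribution $\N(\bo 0,\bo I_b)$. By \eqref{eq:cost}, $P^\circ$ is an $O(\beta M^2)$-contamination of $\N(\bo 0,\bo I_b)$.

\medskip
Next we remove the truncation. Let $\theta$ be the standard normal probability of $[-M+1,M-1]$. Then $\phi\geq\theta\phi_M$, and $\phi(w-G)\geq\theta\phi_M(w\mid G)$ for $|G|\leq1$. The distribution $\N(\bo 0,\bo I+\bo A)$ is the factor model with independent standard normal factors and errors. Therefore it dominates the measure $\theta^{r+b}P^*$, and
\begin{align*}
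P'=\theta^{r+b}P^\circ+\bigl(\N(\bo 0,\bo I+\bo A)-\theta^{r+b}P^*\bigr)
\end{align*}
is a probability distribution. Its $t$-variate margins are those of $\N(\bo 0,\bo I+\bo A)$. As $r+b=2^{O(M)}$ and $1-\theta\leq2e^{-(M-1)^2/2}$, we have $1-\theta^{r+b}\leq\beta$. So $P'$ is still an $O(\beta M^2)$-contamination of $\N(\bo 0,\bo I)$.

\medskip
Let $\bo w\sim P'$ and $\bs\xi\sim\N(\bo 0,\bo I)$ be coupled accordingly. By Lemma~\ref{lem:A}, we can draw $\bs\xi'\sim\N(\bo 0,\bo I-\bo A)$ independently of both. Put
\begin{align*}
\bo x=(\bo w+\bs\xi')/\sqrt2,\qquad\bo y=(\bs\xi+\bs\xi')/\sqrt2,\qquad\bs\Sigma=\bo I-\bo A/2 .
\end{align*}
Then $\bo y\sim\N(\bo 0,\bs\Sigma)$, and $\Prob[x_j\neq y_j]\leq\beta M^3$ for large $M$. The distribution $P$ of $\bo x$ satisfies (i).

By \eqref{eq:cost}, the margin of $P$ on a set $J$ of $l$ coordinates is dominated by $2^l\N(\bo 0,\bs\Sigma_{JJ})+\N(\bo 0,\bo I_l)$. The eigenvalues of $\bs\Sigma_{JJ}$ lie in $[\frac12,1]$. The density ratio in (iii) is therefore at most $2^{3l/2}+1\leq4^l$.

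Finally, let $M$ be the smallest positive integer with $\beta M^3\leq\epsilon$. As $\epsilon\to0$, we have $M\to\infty$ and $\beta=\epsilon^{1+o(1)}$. Lemma~\ref{lem:A} gives
\begin{align*}
\|\bo I-\bs\Sigma\|_F^2\geq bq\beta^2/64=b\,\epsilon^{2-1/(4t^2)+o(1)},
\end{align*}
which implies (ii) for small $\epsilon$. Likewise $b\leq q^{13t^3}=\beta^{-13t/4}\leq\epsilon^{-4t}$.
\end{proof}

At the distribution $P$, all pairwise correlations and all marginal scales take their standard normal values. The population versions of the correlation based estimators of \citet{OC} therefore return a graph without edges, for every value of the regularization parameter. No diagnostic based on $t$-variate margins can reveal that anything is wrong.

\section{Lower bound}
\label{sec:lower}

A statistical query may involve all variables at once, so Theorem~\ref{thm:example} does not apply directly. We hide many copies of $P$ at random positions. Hiding a set of coordinates goes back to the lower bounds for parity functions \citep{Blum}, and \citet{DKS} introduced the related moment matching method for robust estimation.

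\begin{theorem}
\label{thm:main}
Let $a\geq1$ be an integer and $t=6a+5$. There is an $\epsilon'_a>0$ such that, for $0<\epsilon\leq\epsilon_a'$, $s\geq\epsilon^{-4t}$ and $p\geq\epsilon^{-17t}$,
\begin{align*}
\mathcal R_a(p,s,\epsilon)\geq p\,\epsilon^{2-1/(5t^2)} .
\end{align*}
\end{theorem}

\begin{proof}
Take $b$, $\bs\Sigma$ and $P$ from Theorem~\ref{thm:example}. For small $\epsilon$ we have $p\geq64b^4$. Put $k=\lfloor p/(2b)\rfloor\geq p/(4b)$. Draw disjoint ordered $b$-tuples of coordinates $B=(B_1,\ldots,B_k)$ uniformly at random. Under $P_i$, let the blocks $B_1,\ldots,B_i$ follow $P$ and let the other coordinates be standard normal, all independently.

Then $P_0=\N(\bo 0,\bo I_p)$. Moreover, $P_k$ is an $\epsilon$-contamination of $\N(\bo 0,\bs\Sigma_B)$, where $\bs\Sigma_B$ has $k$ diagonal blocks $\bs\Sigma$ and otherwise agrees with $\bo I_p$. Both $\bo I_p$ and $\bs\Sigma_B^{-1}$ belong to $\mathcal S(p,s)$, and
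\begin{align}
\label{eq:far}
\|\bo I_p-\bs\Sigma_B\|_F^2\geq16\,p\,\epsilon^{2-1/(5t^2)} .
\end{align}

Fix a query $f$, and put $\Delta_i=\int f\,dP_i-\int f\,dP_{i-1}$. Condition on $B_1,\ldots,B_{i-1}$, and integrate $f$ over the coordinates in these blocks. This leaves a function of at least $p/2$ coordinates. Let $\sum_Sf_S$ be its decomposition under the standard normal distribution, so that $\sum_S\|f_S\|_2^2\leq1$.

Under $P_i$, a component with $S\neq\emptyset$ has mean zero if $S\not\subset B_i$. By (i), it also has mean zero if $|S|\leq t$. By (iii) and the Cauchy-Schwarz inequality, the mean of any other component is at most $2^{|S|}\|f_S\|_2$ in absolute value. Hence
\begin{align*}
|\Delta_i|\leq\sum_{l>t}2^lb^{l/2}\Bigl(\sum_{S\subset B_i,\,|S|=l}\|f_S\|_2^2\Bigr)^{1/2}.
\end{align*}
A given set of size $l$ lies in $B_i$ with conditional probability at most $(2b/p)^l$. By Minkowski's inequality and $8b^2\leq\sqrt p$,
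\begin{align*}
(\E_B\Delta_i^2)^{1/2}\leq\sum_{l>t}(8b^2/p)^{l/2}\leq2p^{-(t+1)/4}.
\end{align*}
Summing over $i\leq k\leq p/2$ yields
\begin{align*}
\E_B\Bigl(\int f\,dP_k-\int f\,dP_0\Bigr)^2\leq p^{2-(t+1)/2}=p^{-3a-1}.
\end{align*}
Thus $\int f\,dP_0$ is an admissible answer under $P_k$, except with probability at most $p^{-a-1}$ over $B$.

Now consider any estimator of order $a$. Answer each query by $\int f\,dP_0$ whenever this is admissible, and by the true mean otherwise. Fix the internal randomness of the estimator. Under $P_0$ it asks a fixed list of at most $p^a$ queries and returns a fixed matrix. With probability at least $1-1/p\geq\frac12$ over $B$, it receives the same answers under $P_k$ and returns the same matrix. By \eqref{eq:KLlow} and \eqref{eq:far}, its two losses then sum to at least $4p\epsilon^{2-1/(5t^2)}$. Averaging over $B$ and the internal randomness shows that twice the risk is at least $2p\epsilon^{2-1/(5t^2)}$.
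\end{proof}

The theorem applies to fixed $\epsilon$ and $s$ with $p\to\infty$. After increasing $a$ by one, it therefore also covers estimators whose number of queries and inverse accuracy are $p^a$ times an arbitrary function of $\epsilon$ and $s$.

\section{Upper bounds}
\label{sec:upper}

We now verify that the loss in Theorem~\ref{thm:main} is due to the restriction on the estimator, and that the exponent has to depend on $a$. Both arguments adapt the notion of resilience of \citet{Steinhardt}, and neither uses sparsity. In this section, $0<\epsilon\leq\frac14$ and $C$ denotes absolute constants. For a random vector $\bo y$, put
\begin{align*}
\tau_\eta(\bo y)=\sup\bigl\{\E[w(\bo y)(\bo u^\top\bo y)^2]:\ \|\bo u\|=1,\ 0\leq w\leq1,\ \E w(\bo y)\leq\eta\bigr\}.
\end{align*}

\begin{lemma}
\label{lem:res}
If $\Prob[y_j\neq z_j]\leq\eta$ for all $j$, and $\tau_\eta(\bo y),\tau_\eta(\bo z)\leq\tau$, then $\|\E\bo z\bo z^\top-\E\bo y\bo y^\top\|_F\leq4\tau\sqrt p$.
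\end{lemma}

\begin{proof}
Write $\bo z\bo z^\top-\bo y\bo y^\top=(\bo z-\bo y)\bo z^\top+\bo y(\bo z-\bo y)^\top$. For a unit vector $\bo u$, the Cauchy-Schwarz inequality on the event $\{y_j\neq z_j\}$ gives $\E|(z_j-y_j)\bo u^\top\bo z|\leq2\tau$. So each row of the expectation of the first term has norm at most $2\tau$. The same holds for each column of the second.
\end{proof}

\begin{proposition}
\label{prop:unres}
Let $n\geq p/\epsilon^2$ and $\bs\Theta\in\mathcal S(p,p)$. Let $\bo Y$ have $n$ independent $\N(\bo 0,\bs\Theta^{-1})$ rows, and let $\bo X$ arise from $\bo Y$ by arbitrarily replacing at most $m=\lfloor\epsilon n\rfloor$ cells in each column. There is an estimator, depending only on $\bo X$ and $m$, with $\E\,KL(\hat{\bs\Theta},\bs\Theta)\leq Cp\epsilon^2\log^2(1/\epsilon)$.
\end{proposition}

\begin{proof}
For a data matrix, let $\tau(\cdot)$ be $\tau_{2m/n}$ of a uniformly chosen row. Then $n\tau(\cdot)$ is the largest squared spectral norm of a submatrix with $2m$ rows. Let $\bo Z$ minimize $\tau$ among the matrices that differ from $\bo X$ in at most $m$ cells per column. Then $\tau(\bo Z)\leq\tau(\bo Y)$, and Lemma~\ref{lem:res} gives
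\begin{align*}
\|\bo Z^\top\bo Z/n-\bo Y^\top\bo Y/n\|_F\leq4\tau(\bo Y)\sqrt p .
\end{align*}
Lemma~\ref{lem:facts}(d) and a union bound over the $\binom n{2m}$ submatrices give $\E\tau(\bo Y)^2\leq C\{\epsilon\log(1/\epsilon)+p/n\}^2$. Also $\E\|\bo Y^\top\bo Y/n-\bs\Theta^{-1}\|_F^2\leq2p^2/n\leq2p\epsilon^2$. Now apply \eqref{eq:KLup} with $\bo S=\bo Z^\top\bo Z/n$.
\end{proof}

\begin{proposition}
\label{prop:sq}
For even $k\geq4$, $p\geq1/\epsilon$ and every $s$, we have $\mathcal R_{8k}(p,s,\epsilon)\leq Ck^2p\,\epsilon^{2-4/k}$.
\end{proposition}

\begin{proof}
We look for a repaired observation $\bo z\in[-p,p]^p$ with bounded $k$th moments. Let
\begin{align*}
F(\bo x,\bo z)=\bigl((1_{\{z_j\neq x_j\}})_{j\leq p},\ \bo z^{\otimes2},\ \bo z^{\otimes k}\bigr).
\end{align*}
This vector has at most $2p^k$ coordinates and norm at most $L=p^{2k}$. Let $\mathcal T$ be the closed convex set of vectors whose first block is at most $2\epsilon$ elementwise, and whose third block has inner product at most $k^{k/2}$ with $\bo u^{\otimes k}$ for every unit vector $\bo u$. Taking for $\bo z$ the clean vector $\bo y$ if $\|\bo y\|_\infty\leq p$, and $\bo 0$ otherwise, gives a point $F_*=\E F(\bo x,\bo z)$ of $\mathcal T$.

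We approach $\mathcal T$ by the procedure of \citet{Blackwell}. Put $\delta=p^{-4k}$. For any rule $\bo z(\bo x)$, at most $2p^k$ queries of accuracy $p^{-8k}$ determine $\E F(\bo x,\bo z(\bo x))$ up to Euclidean error $\delta$. Let $F_1$ be the result for the rule $\bo z=\bo 0$.

Given $F_1,\ldots,F_i$, let $A_i$ be their average, let $T_i$ be its projection onto $\mathcal T$, and put $D_i=\|A_i-T_i\|\leq3L$. Choose a rule that minimizes $\langle A_i-T_i,F(\bo x,\bo z)\rangle$ for each $\bo x$, up to $\delta D_i$. It can be taken measurable, since $z_j$ may be restricted to $x_j$ and the rationals. Let $F_{i+1}$ be the result for this rule. Comparison with $F_*$ gives $\langle A_i-T_i,F_{i+1}-T_i\rangle\leq2\delta D_i$. Since $\|F_{i+1}-T_i\|\leq7L$,
\begin{align*}
(i+1)^2D_{i+1}^2\leq i^2D_i^2+12i\delta L+49L^2 .
\end{align*}
After $I=p^{6k}$ steps we have used at most $p^{8k}$ queries, and $D_I^2\leq6\delta L+49L^2/I=55p^{-2k}$.

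Let $\bo z$ be produced by one of the $I$ rules, chosen uniformly. Then $\E F(\bo x,\bo z)$ is within $D_I+\delta\leq\epsilon$ of $\mathcal T$. So $\Prob[z_j\neq y_j]\leq4\epsilon$, and $\E(\bo u^\top\bo z)^k\leq k^{k/2}+1$ for all unit vectors $\bo u$. By H\"older's inequality, $\tau_{4\epsilon}(\bo y)$ and $\tau_{4\epsilon}(\bo z)$ are at most $8k\epsilon^{1-2/k}$. The second block $\bo S$ of $A_I$ is within $\delta$ of $\E\bo z\bo z^\top$. Lemma~\ref{lem:res} and \eqref{eq:KLup} complete the proof.
\end{proof}

Proposition~\ref{prop:sq} bounds the number and accuracy of the queries. It makes no claim about the time needed to evaluate them.

\section{Conclusions}
\label{sec:conclusion}

\citet{OC} showed that a high cellwise breakdown point is compatible with fast computation. In the statistical query model, the same is not true of nearly optimal accuracy. For well-conditioned normal models in large dimension, every loss of order $p\epsilon^{2-\gamma}$ with fixed $\gamma>0$ can be reached with polynomially many queries. But no single polynomial reaches $p\epsilon^2$ up to logarithmic factors, although an unrestricted estimator does. The obstruction already occurs for block diagonal precision matrices whose block size is polynomial in $1/\epsilon$.

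The result is asymptotic in $\epsilon$, and the constants of the construction are far too large to matter at the contamination levels used in simulations. For large $a$, we have located the deficit in the exponent only between the orders $1/a^2$ and $1/a$. The construction also relies on dependence between the contaminated cells. It leaves open whether a similar gap exists under fully independent cellwise contamination.

\end{document}
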